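# Contextual Graphical Bandits with an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of contextual bandit problems whose payoff is a sum of local potentials on an *unknown* action graph of bounded treewidth. The result covers every horizon and every degree bound, and the potentials may depend on the context in an arbitrary way. The optimal rate is attained by a polynomial-time reduction to regression. For pairwise potentials, the matching lower bound holds even when the graph is a forest.

## 1 Introduction

Amin, Kearns and Syed (2011) proposed graphical models for bandit problems with very many contexts and actions. The payoff is a sum of potentials, each involving a few action variables, and only the noisy total is observed. They obtained $\widetilde O(T^{2/3})$ regret in polynomial time when the action graph is known and has bounded treewidth. They asked whether the exponent can be improved efficiently, and whether the graph can be learned. Later work on linear bandits answers the first question for known graphs. We study the two questions together.

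Suppose there are $n$ action variables, each potential involves at most $k$ of them, and each variable occurs in at most $D$ potentials. The payoff function belongs to a known class of size $e^{\mathcal E}$, whose members may have different graphs. Our main result is that, for $\mathcal E$ at least a constant times $n+\log T$, the minimax regret over such classes is, up to logarithmic factors,

$$R^*=\min\Big\{\,T,\ \ (n\mathcal E)^{1/3}T^{2/3},\ \ \big(D^{k-1}(n\mathcal E)^{k}\,T^{2k-1}\big)^{\frac1{3k-1}},\ \ \sqrt{n^k\mathcal E T}\,\Big\}. \tag{1}$$

With a known graph the regret is $\widetilde O(\sqrt{n\mathcal ET})$, so not knowing it costs a factor that grows to $n^{(k-1)/2}$.

Without a degree bound the third term disappears. The exponent $2/3$ is then optimal until the horizon is so long that one may as well treat the graph as complete. We prove this also for the original model, in which potentials are small tables. With a degree bound there is a long intermediate regime in which both of these strategies are polynomially suboptimal. For an unknown forest of bounded degree, the regret in this regime is $(n\mathcal E)^{2/5}T^{3/5}$.

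The difficulty is that large potentials act as constraints. They can make an undiscovered potential almost invisible on good actions, while uniformly random actions reveal it at a constant cost per round. Our main tool is a distribution on good actions, computed from one graphical model, that detects errors on *every other* graph of bounded treewidth at the best possible rate.

## 2 Related Work

If payoffs are linear in $d$ known action features, regression-based algorithms have regret $\widetilde O(\sqrt{d\mathcal ET})$ (Foster and Rakhlin, 2020; Foster et al., 2020). Zhu et al. (2022) obtain $\sqrt T$ regret efficiently from an action optimizer. Taking $d=O(n)$ gives the known-graph rate. Taking $d=O(n^k)$ gives the last term of (1), although optimization over that larger space is NP-hard. The decision-estimation coefficient of Foster et al. (2021) gives general regret bounds, but must be evaluated separately for each model.

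An unknown graph is a form of sparsity. Sparse linear bandits admit $\sqrt T$ bounds that depend on the ambient dimension (Abbasi-Yadkori et al., 2012) and $T^{2/3}$ bounds based on forced exploration (Hao et al., 2020; Jang et al., 2022). The second term of (1) is of the latter kind. Our lower bounds borrow from Hao et al. the tension between cheap and informative actions. Their action sets are designed for the purpose, whereas ours is a full product and the tension must come from the potentials. The use of contexts to hide the correct model also appears in Marinov and Zimmert (2021).

Agarwal et al. (2024) and Wang et al. (2026) obtain $T^{2/3}$ regret for unknown interference networks. They observe a separate reward at each node. To our knowledge, neither the third term of (1) nor the matching lower bounds were known.

## 3 Preliminaries

A joint action $x$ assigns values to $n$ action variables, each with at most $m$ possible values. Contexts $z$ come from an arbitrary set. We treat $m$, the arity $k\ge2$ and the treewidth bound $w$ as constants. The degree bound $D$ is not a constant and may be infinite. The notation $\widetilde O$ hides powers of $\log(nT)$. For a function $H$ of the joint action, its *gap* is $\Delta_H(x)=\max H-H(x)$.

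### 3.1 Learning Protocol

In round $t=1,\dots,T$, Nature reveals a context $z^t$, which may depend on earlier rounds. The learner picks $x^t$ and receives $f^t\in[0,1]$ with conditional mean $F(x^t,z^t)$. The regret is

$$R(T)=E\sum_{t=1}^T\Big(\max_xF(x,z^t)-F(x^t,z^t)\Big).$$

### 3.2 Assumption on Payoff Function

Let $\mathcal P$ be a family of nonempty sets of action variables, called *scopes*. Its interaction graph joins two variables when they share a scope. We call $\mathcal P$ *admissible* if each scope has at most $k$ variables, each variable lies in at most $D$ scopes, and the graph has treewidth at most $w$. A function $\sum_{P\in\mathcal P}f_P(x_P)$ with such a $\mathcal P$ is also called admissible.

**Assumption 1.** *$F$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions. Each member of $\mathcal F$ has the form $\sum_{P\in\mathcal P}f_P(x_P,z)$ for its own admissible $\mathcal P$.*

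In the *tabular* class, $z$ assigns values to $c$ context variables with at most $m$ values each. The class contains all functions as above that are sums of at most $N$ potentials, each involving $O(1)$ context variables.

We will use one fact about admissible families. A graph of treewidth $w$ has an ordering in which each vertex has at most $w$ later neighbors. Assigning each scope to its first variable therefore gives every variable at most $2^w$ scopes.

### 3.3 Parameters

Let $\mathcal E\ge1$ and $\lambda=T/(n\mathcal E)$. If $\lambda<1$, set $\theta=\epsilon=1$. Otherwise set

$$\theta=\min\big\{n,\ \lambda^{1/(3k-3)},\ (D^2\lambda)^{1/(3k-1)}\big\},\qquad \epsilon=\sqrt{\theta^{k-1}/\lambda}.$$

Substitution shows that $R^*=\epsilon T$ and

$$\epsilon^2T\le n\mathcal E\theta^{k-1},\qquad \epsilon\theta^k\le\min\{D,\theta\}. \tag{2}$$

If $\lambda\ge1$, the first inequality is an equality. If in addition $\theta<n$, so is the second.

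## 4 Algorithm Overview

The algorithm has two subroutines. `Design` (Section 5) takes a model $H$ and returns a distribution $\mu$ on actions that are good for $H$. If two admissible functions disagree at any good action, they must disagree on average under $\mu$ or under the uniform distribution. `ModelEst` (Section 6) is a regression procedure that proposes models, including their graphs.

`HiddenGraph` (Section 7) draws one model for each accuracy scale $2^{-j}$ and plays a mixture of their designs. A fine-scale design can have large regret only if some model is wrong at a coarser scale. In that case the coarser design exposes the error, and we charge the regret to the regression procedure.

## 5 Design Subroutine

Fix an admissible function $H$ and a radius $\eta>0$. Let $g$ be a sum of potentials whose scopes have at most $k$ variables but are unrelated to the graph of $H$. We expand $g$ into simple terms, show that these terms cannot cancel under a suitable randomization, and then construct a distribution that covers all of them.

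### 5.1 Pruned Actions

In polynomial time we can compute a rooted tree decomposition of the graph of $H$ with at most two children per node, bags $B_u$ of size at most $3w+3$, and at most $h=O(\log n)$ levels (Bodlaender, 1996; Bodlaender and Hagerup, 1998). We take $h\ge2$.

The *home* of a variable is the highest node whose bag contains it. Let $V_u$ be the set of variables with homes in the subtree of $u$, and let $n_u=|V_u|$. We discard nodes with $n_u=0$. The set $\partial u=B_u\setminus V_u$ lies in the bag of the parent of $u$.

Dynamic programming gives

$$\Delta_H(x)=\sum_u\alpha_u(x_{B_u}),$$

where $\alpha_u\ge0$ is the loss in optimal value caused by the choice of the variables with home $u$, given $x_{\partial u}$. At most $n$ of these functions are nonzero. For each $x_{\partial u}$, fix a *greedy* choice with $\alpha_u=0$.

A set $U$ of nodes is *rooted* if it contains the ancestors of its members. The *pruned action* $x^U$ agrees with $x$ on variables with homes in $U$, and is completed greedily from the top down. Each $\alpha_u$ is either unchanged or set to zero, so $\Delta_H(x^U)\le\Delta_H(x)$.

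A *skeleton* is a union of at most $k$ paths starting at the root, and may be empty. It *belongs* to a scope $P$ if it is the union, over $i\in P$, of a possibly empty prefix of the path to the home of $i$. At most $(h+1)^k$ skeletons belong to a scope. For a skeleton $\tau$, let $\mathcal L_\tau$ be the span of the functions that depend on at most $k$ bags of $\tau$.

**Lemma 1.** *There are functions $g_\tau\in\mathcal L_\tau$, equal to zero unless $\tau$ belongs to a scope of $g$, such that for all $x$ and all rooted $U$,*

$$g(x^U)=\sum_{\tau\subseteq U}g_\tau(x).$$

*Proof.* It suffices to treat one potential $g_P$. For $i\in P$, let $\pi_{i,a}$ consist of the first $a$ nodes on the path to the home of $i$. The set $U$ meets this path in a prefix. The indicator that the prefix is $\pi_{i,a}$ equals

$$1[\pi_{i,a}\subseteq U]-1[\pi_{i,a+1}\subseteq U],$$

with the second term omitted when $\pi_{i,a}$ is the whole path. On this event, $x_i^U$ is a fixed function of the values of $x$ on the last bag of $\pi_{i,a}$, or a constant if $a=0$.

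Sum over all choices of $(a_i)_{i\in P}$ and multiply out the indicators. Each resulting term is $1[\tau\subseteq U]$, for a skeleton $\tau$ belonging to $P$, times a function of at most $k$ bags of $\tau$. □

### 5.2 Random Pruning

Let $\mathcal Q$ be the set of vectors $p\in\{\frac1{k+2},\dots,\frac{k+1}{k+2},1\}^h$ with at most $3k$ entries different from $1$. Draw $p$ uniformly from $\mathcal Q$. For each node $u$, draw an independent bit $\xi_u$ with mean $p_u$, the entry of $p$ for the level of $u$. Let $\mathbf U$ be the largest rooted set on which all bits are $1$.

The proof of the next lemma interpolates in the sampling probabilities. Cortez et al. (2022) use a one-parameter form of this device in network experiments.

**Lemma 2.** *For any real numbers $a_\tau$ indexed by skeletons,*

$$\sum_\tau a_\tau^2\le O(h^{5k})\;E\Big(\sum_{\tau\subseteq\mathbf U}a_\tau\Big)^2.$$

*Proof.* The sum on the right is $G=\sum_\tau a_\tau\prod_{u\in\tau}\xi_u$. Say that $p$ *suits* $\tau$ if $p_u<1$ at every leaf $u$ of $\tau$. In that case define

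$$\psi_\tau=\prod_{u\text{ a non-leaf of }\tau}\frac{\xi_u}{p_u}\ \prod_{u\text{ a leaf of }\tau}\frac{\xi_u-p_u}{p_u(1-p_u)}.$$

Fix $p$. Of two distinct skeletons, one has a leaf outside the other, so the functions $\psi_\tau$ are orthogonal. Each has at most $3k^2$ nonconstant factors, so its second moment is $O(1)$. By Bessel's inequality, the numbers $b_\tau(p)=E[\psi_\tau G\mid p]$ satisfy

$$\sum_{\tau:\ p\text{ suits }\tau}b_\tau(p)^2\le O(1)\,E[G^2\mid p]. \tag{3}$$

By independence,

$$b_\tau(p)=\sum_{\tau'\supseteq\tau}a_{\tau'}\prod_{\ell=1}^hp_\ell^{\,e_\ell},$$

where $e_\ell\in\{0,\dots,k\}$ counts the nodes of $\tau'\setminus\tau$ at level $\ell$.

We now isolate the term $\tau'=\tau$. The set $\tau'\setminus\tau$ is a union of at most $k$ downward paths, so the levels with $e_\ell>0$ form at most $k$ maximal intervals. With $e_0=0$, the number of intervals is $I=\sum_\ell1[e_\ell>0,\ e_{\ell-1}=0]$. Hence

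$$1[\tau'=\tau]=\prod_{j=1}^k(1-I/j).$$

This is a sum of $O(h^k)$ bounded functions, each depending on at most $2k$ of the $e_\ell$. Regard each as a function of a set $\Lambda$ of at most $3k$ levels that includes the levels of the leaves of $\tau$.

Since Vandermonde matrices are invertible, a bounded function on $\{0,\dots,k\}^\Lambda$ is a combination, with bounded coefficients, of the functions $\prod_{\ell\in\Lambda}p_\ell^{e_\ell}$ with $p_\ell\in\{\frac1{k+2},\dots,\frac{k+1}{k+2}\}$. Thus $a_\tau$ is a combination of the numbers $b_\tau(p)$, over $p\in\mathcal Q$ that suit $\tau$, with total absolute weight $O(h^k)$. It follows that $a_\tau^2\le O(h^{2k})\sum_pb_\tau(p)^2$. Sum over $\tau$, and use (3) and $|\mathcal Q|=O(h^{3k})$. □

### 5.3 Covering the Skeletons

Let $\mathcal L$ be a space of functions that contains the constants and has basis $\phi$. The *leverage* of $x$ under a distribution $\nu$ is

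$$\sup_{f\in\mathcal L}\frac{f(x)^2}{E_\nu f^2}=\phi(x)^\top(E_\nu\phi\phi^\top)^{-1}\phi(x).$$

It is at least $1$. For a tensor product of spaces under a product distribution, leverages multiply.

**Lemma 3.** *In polynomial time one can construct a sampler for a distribution $\nu$ with $E_\nu\Delta_H\le7\eta$ and the following property. For every $x$ with $\Delta_H(x)\le\eta$ there are weights $\rho_u\ge1$, nondecreasing down the tree, such that $\sum_un_u\rho_u=\widetilde O(n)$ and, for every skeleton $\tau$ and every $f\in\mathcal L_\tau$,*

$$f(x)^2\le\widetilde O(1)\prod_{u\text{ a leaf of }\tau}\rho_u\cdot E_\nu f^2.$$

*Proof.* **States.** Let $C_u(x)$ be the sum of $\lfloor n\alpha_v/\eta\rfloor$ over the nodes $v$ in the subtree of $u$, and write $C$ for its value at the root. Then $\Delta_H\le\eta$ implies $C\le n$, and always $\Delta_H\le(C+n)\eta/n$.

The *state* of $x$ at a non-root node $u$ is $(x_{\partial u},\beta)$, where the budget $\beta$ is the least element of $\{0,1,2,4,\dots\}$ that is at least $C_u(x)$. The root has a single state, whose budget $\beta_0$ is the least power of two that is at least $n$. Only budgets up to $\beta_0$ will occur, so each node has $O(\log n)$ states. For a state $s$ at $v$, let $X(v,s)$ be the set of assignments to $V_v$ for which, with the given values on $\partial v$, the cost $C_v$ is within budget.

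A *segment* $[v,u]$ is the path from $v$ down to a node $u$ of its subtree. Its *record* consists of the values of its bags and the states of the children of $u$. Let $\mathcal L_{v,u}$ be the span of the functions on $X(v,s)$ that depend on those child states and on at most $k$ of the bags. Its dimension is $\widetilde O(1)$.

**Local designs.** For each $(v,s)$ we compute a distribution $\nu_{v,s}$ on $X(v,s)$ whose leverages for the spaces $\mathcal L_{v,u}$ satisfy

$$\sum_un_u\,\mathrm{lev}_{v,u}(x)\le4d\quad\text{for all }x\in X(v,s),\qquad d:=\sum_un_u\dim\mathcal L_{v,u}=\widetilde O(n_v). \tag{4}$$

The sums range over the subtree of $v$. We use the classical iteration for D-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970).

Let $\phi_u$ be a basis of $\mathcal L_{v,u}$, and let $\mathbf B(x)$ be block diagonal with $n_u$ copies of $\phi_u(x)\phi_u(x)^\top$ for each $u$. If $\mathbf M$ is the mean of $\mathbf B$ under the current distribution, the left side of (4) is $\mathrm{tr}(\mathbf M^{-1}\mathbf B(x))$. While some $x$ violates (4), mix it in with weight $1/(2d)$. This multiplies $\det\mathbf M$ by at least $3(1-\frac1{2d})^d\ge\frac32$.

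There are only $n^{O(1)}$ records, because a segment contains $O(\log n)$ variables. Start from the uniform distribution on a list of $n^{O(1)}$ assignments that realizes every attainable record. No distribution has a matrix exceeding $n^{O(1)}$ times the initial one, so the iteration stops after $O(d\log n)$ steps.

Finding a violator, or an assignment realizing a given record, means maximizing a sum of functions of records. This is a dynamic program with a table indexed by a node $u$, the values of all bags of $[v,u]$, and the integer $C_u\le\beta_0$. The table has polynomial size.

**The sampler.** Draw an action from the local design of the root. Then visit the other nodes level by level. At each node $v$, independently with probability $1/h$, *restart*: compute the current state $s$ at $v$ and redraw $V_v$ from $\nu_{v,s}$.

A restart at most doubles $C_v$. Each level therefore multiplies $E[C]$ by at most $1+1/h$. At the end $E[C]\le2en$, so $E_\nu\Delta_H\le7\eta$.

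**The weights.** Fix $x$ with $\Delta_H(x)\le\eta$. Evaluate each $\mathrm{lev}_{v,u}$ at $x$, using the state of $x$ at $v$. For each way of cutting the path from the root to $u$ into at most $k$ segments, take the product of their leverages, and let $\rho'_u$ be the sum of these products.

In $\sum_un_u\rho'_u$, sum out the last segment using (4), and use $\sum_{v\text{ child of }u'}n_v\le n_{u'}$. Repeating this at most $k$ times gives $\sum_un_u\rho'_u=\widetilde O(n)$. Let $\rho_u$ be the sum of $\rho'$ over $u$ and its ancestors. Then $\rho$ is nondecreasing down the tree, and $\sum_un_u\rho_u\le h\sum_un_u\rho'_u=\widetilde O(n)$.

**The inequality.** The empty skeleton is trivial. Otherwise, cut $\tau$ below each node that has two children in $\tau$. This gives at most $2k-1$ segments, with at most $k$ on any path from the root. With probability at least $h^{-2k}4^{-k}$, the restarts within $\tau$ occur exactly at the tops of the non-root segments. Condition on this event. The record of each segment is then drawn from the local design at the state specified by the record above it, and other restarts do not affect these draws.

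Let $f'$ be $f$ times the indicator that all states passed between segments equal those of $x$. As a function of the records, $f'$ lies in the tensor product of the segment spaces. Let $\nu^\otimes$ be the product of the local designs at the states of $x$. Then

$$f(x)^2=f'(x)^2\le\prod_{\text{segments}}\mathrm{lev}_{v,u}(x)\cdot E_{\nu^\otimes}f'^2.$$

Where the indicator is $1$, the conditioned sampler and $\nu^\otimes$ give the records the same probabilities. Hence $E_{\nu^\otimes}f'^2\le4^kh^{2k}E_\nu f^2$. Finally, leverages are at least $1$ and every segment lies on the path to some leaf. Their product is therefore at most the product of $\rho_u$ over the leaves. □

### 5.4 The Design

`Design`$(H,\eta)$ draws $y\sim\nu$, independently draws $\mathbf U$, and outputs $y^{\mathbf U}$. Let $\mu$ be the law of the output, and let $E_{\rm unif}$ denote expectation over a uniformly random joint action.

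**Theorem 1.** *`Design` runs in polynomial time, and $E_\mu\Delta_H\le7\eta$. If $g$ is a difference of two admissible functions, $\Delta_H(x)\le\eta$ and $1\le\theta\le n$, then*

$$g(x)^2\le\widetilde O(n\theta^{k-1})\,E_\mu g^2+\widetilde O\big(n\min\{1,D/\theta\}\big)\,E_{\rm unif}\,g^2.$$

*The second term can be omitted when $\theta=n$.*

*Proof.* Pruning does not increase the gap, so the first claims follow from Lemma 3. Take the weights of that lemma for $x$.

Suppose first that $\theta<n$. The set $U=\{u:\rho_u\le\theta\}$ is rooted. Put $r_i=\min\{\theta,\rho_{\mathrm{home}(i)}\}$, so that $\sum_ir_i=\widetilde O(n)$. If $\tau\subseteq U$ belongs to $P$, the product of its leaf weights is at most $\prod_{i\in P}r_i$. By Lemmas 1 and 3 and Cauchy–Schwarz,

$$g(x^U)^2\le\widetilde O(1)\Big(\sum_P\prod_{i\in P}r_i\Big)\sum_\tau E_\nu g_\tau^2,$$

where $P$ ranges over the scopes of $g$. In each product, keep the factor of the variable to which $P$ is assigned in Section 3.2, and bound the others by $\theta$. The first sum is then $\widetilde O(n\theta^{k-1})$. Lemma 2, applied with $a_\tau=g_\tau(y)$ and averaged over $y\sim\nu$, bounds the second sum by $\widetilde O(1)E_\mu g^2$.

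The actions $x$ and $x^U$ differ on at most $\sum_{u\notin U}n_u=\widetilde O(n/\theta)$ variables. These variables meet $\kappa=\widetilde O(n\min\{1,D/\theta\})$ scopes of $g$. For each variable choose an orthonormal basis under the uniform distribution that contains the constant function, and expand $g$ in the product basis. Only $O(\kappa)$ basis functions contribute to $g(x)-g(x^U)$, and each is bounded by $m^{k/2}$. Cauchy–Schwarz and Parseval's identity give $(g(x)-g(x^U))^2\le O(\kappa)E_{\rm unif}\,g^2$.

If $\theta=n$, let $U$ contain all nodes and put $r_i=\rho_{\mathrm{home}(i)}=\widetilde O(n)$. The same bound on $g(x^U)^2$ holds, and now $x^U=x$. □

## 6 Model Estimator Subroutine

Before round $t$, `ModelEst` holds a distribution $\pi_t$ on $\mathcal F$, determined by the earlier rounds. On request it draws a model from $\pi_t$ and returns its potential tables at the current context. We say that it has *error* $O(\mathcal E)$ if, however contexts and actions are chosen,

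$$E\sum_{t=1}^TE_{H\sim\pi_t}\big(H(x^t,z^t)-F(x^t,z^t)\big)^2=O(\mathcal E). \tag{5}$$

Any procedure with this guarantee can be used. Exponential weighting is the standard example.

**Lemma 4.** *Suppose a finite set $\mathcal G\subseteq\mathcal F$ approximates every member of $\mathcal F$ uniformly within $1/T$. Then (5) is achievable with $\mathcal E=1+\log|\mathcal G|$.*

*Proof.* Let $Y_t(H)=(H(x^t,z^t)-f^t)^2-(F(x^t,z^t)-f^t)^2$, and take $\pi_t(H)\propto\exp(-\frac18\sum_{t'<t}Y_{t'}(H))$ on $\mathcal G$. The terms involving $F$ cancel in the normalization.

Given the past, $z^t$ and $x^t$, the variable $Y_t(H)\in[-1,1]$ has mean $V_t(H)=(H-F)^2(x^t,z^t)$ and second moment at most $4V_t(H)$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$E\big[e^{-Y_t(H)/8}\mid\text{past},z^t,x^t\big]\le1-V_t(H)/16. \tag{6}$$

Let $W=|\mathcal G|^{-1}\sum_H\exp(-\frac18\sum_{t\le T}Y_t(H))$. Applying Jensen's inequality and (6) in each round gives $E\log W\le-\frac1{16}E\sum_tE_{\pi_t}V_t$. The element of $\mathcal G$ closest to $F$ gives $\log W\ge-\log|\mathcal G|-\frac14$. □

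For the tabular class there are $(n+c)^{O(N)}$ choices of variables for the potentials. Each choice gives a bounded subset of a space of dimension $O(N)$, which has a $1/T$-net of size $(2T+1)^{O(N)}$. Thus $\mathcal E=O(N\log((n+c)T))$.

## 7 Hidden Graph Algorithm

Take $\epsilon$ and $\theta$ from Section 3.3. We may assume $\lambda\ge1$, since otherwise $R^*=T$. Let $J=\lceil\log_2(1/\epsilon)\rceil$, and for $0\le j\le J$ let $\epsilon_j=2^{-j}$ and $p_j=2^{j-J-1}$. Then $p_0+\sum_jp_j=1$ and $\epsilon/4\le p_j\epsilon_j\le\epsilon$. These are inverse-gap weights in the sense of Abe and Long (1999), applied to scales.

---
**Algorithm 1** `HiddenGraph`

For $t=1,\dots,T$:

1. Observe $z^t$. Draw $J$ independent models from `ModelEst`, and let $H_1,\dots,H_J$ be their restrictions to $z^t$. Let $H_0=0$.
2. For $j=0,\dots,J$, let $\mu_j$ be the distribution of `Design`$(H_j,2\epsilon_j)$.
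3. Play from the mixture that gives weight $p_0$ to the uniform distribution and weight $p_j$ to each $\mu_j$.
4. Pass $(z^t,x^t,f^t)$ to `ModelEst`.

---

We first analyze a single context, which we omit from the notation. The error of $H_j$ on the *coarser* parts of the mixture is

$$Z_j=p_0E_{\rm unif}(H_j-F)^2+\sum_{i<j}p_iE_{\mu_i}(H_j-F)^2.$$

**Lemma 5.** *For any admissible $H_1,\dots,H_J$, the mean of $\Delta_F$ under the mixture is at most*

$$\widetilde O(\epsilon)+\widetilde O(\epsilon T/\mathcal E)\sum_{j=1}^JZ_j.$$

*Proof.* Let $S_i=\{x:\Delta_{H_i}(x)\le2\epsilon_i\}$. Say that scale $i<J$ *fails* if $|H_j-F|>\epsilon_i/8$ somewhere on $S_i$ for some $j>i$. Let $i^*$ be the first scale that fails, or $J$ if none does.

Fix $j$ with $l=\min\{j,i^*\}\ge1$, and suppose that

$$S_i\supseteq\{\Delta_F\le\epsilon_i\} \tag{7}$$

for all $i<l$. Given $x$, take the largest $i<l$ with $\Delta_F(x)\le\epsilon_i$. Scale $i$ does not fail, so

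$$|H_j(x)-F(x)|\le\epsilon_i/8\le(\Delta_F(x)+\epsilon_l)/4.$$

This implies $|\max H_j-\max F|\le\epsilon_l/4$, and hence

$$|\Delta_{H_j}-\Delta_F|\le\Delta_F/4+\epsilon_l/2. \tag{8}$$

When $l=j$, (8) implies (7) for $i=j$. Since $S_0$ contains every action, induction gives (7) for all $i\le i^*$. So (8) holds whenever $l\ge1$. Together with $E_{\mu_j}\Delta_{H_j}\le14\epsilon_j$, it yields

$$E_{\mu_j}\Delta_F\le20\max\{\epsilon_j,\epsilon_{i^*}\}.$$

This is also true when $l=0$. The mean gap under the mixture is therefore $O((J+1)\epsilon+\epsilon_{i^*})$.

If $i^*=J$ we are done. Otherwise let $i=i^*$, let $j$ witness the failure, and put $g=H_j-F$. Theorem 1 and the equalities in (2) give

$$\epsilon_i^2/64\le\widetilde O(n\theta^{k-1})\big(E_{\mu_i}g^2+\epsilon E_{\rm unif}\,g^2\big).$$

Divide by $\epsilon_i$, and use $1/\epsilon_i\le4p_i/\epsilon$ and $\epsilon/\epsilon_i\le1\le4p_0/\epsilon$. We obtain $\epsilon_i\le\widetilde O(n\theta^{k-1}/\epsilon)Z_j$. Finally, $n\theta^{k-1}/\epsilon=\epsilon T/\mathcal E$. □

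**Theorem 2.** *If `ModelEst` has error $O(\mathcal E)$, then `HiddenGraph` has regret $\widetilde O(R^*)$ for arbitrary, adaptively chosen contexts. Each round uses $O(\log T)$ draws from `ModelEst` and $\mathrm{poly}(n,\log T)$ further arithmetic operations.*

*Proof.* Condition on the past and on $z^t$. For $i<j$, the model $H_j$ is independent of $\mu_i$. Hence $E[Z_j]$ is at most the expected squared error, under the whole mixture, of a fresh draw from $\pi_t$. That quantity is the $t$-th term of (5). Summing Lemma 5 over the rounds gives

$$R(T)\le\widetilde O(\epsilon T)+\widetilde O(\epsilon T/\mathcal E)\cdot J\cdot O(\mathcal E)=\widetilde O(R^*).$$

The running time follows from Theorem 1 and $J=O(\log T)$. □

The proof uses admissibility at one context at a time. Theorem 2 therefore also holds when the graph changes with the context.

### 7.1 Distributional Assumptions

When contexts are independent and identically distributed, ordinary least squares can replace `ModelEst`, as in Simchi-Levi and Xu (2022). First play uniformly for $\lceil p_0T\rceil$ rounds. Then, for $j=0,\dots,J$, play from `Design`$(H_j(\cdot,z^t),2\epsilon_j)$ for $\lceil p_jT\rceil$ rounds. Here $H_0=0$, and for $j\ge1$ the model $H_j$ is the least-squares fit in $\mathcal F$ to all data collected before phase $j$.

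**Theorem 3.** *If contexts are i.i.d. and $\log|\mathcal F|\le\mathcal E$, this algorithm has regret $\widetilde O(R^*)$ and computes $O(\log T)$ least-squares fits.*

*Proof.* We analyze the full schedule, which is at most $J+2$ rounds longer than $T$. Let $\bar V_t(H)$ be the mean of $V_t(H)$ given the past. By (6), $\exp\sum_t(\bar V_t(H)/16-Y_t(H)/8)$ is a supermartingale. Summing over $H$ and applying Jensen's inequality,

$$E\max_H\sum_t\big(\bar V_t(H)/16-Y_t(H)/8\big)\le\mathcal E,$$

where $t$ ranges over the rounds before phase $j$. The least-squares fit has $\sum_tY_t(H_j)\le0$. Hence $T\,E[Z_j]\le16\mathcal E$, with $Z_j$ evaluated at an independent context. Apply Lemma 5 at that context and multiply by $T$. □

## 8 Lower Bounds and Graph Structure

In this section $m\ge3$, $w\ge k-1$, $D\ge3$, $n\ge k$ and $T\ge2$. Payoffs are Bernoulli, contexts are i.i.d., and the graph does not change with the context.

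### 8.1 The Instances

A *selector* is a path of variables with values *before*, *here* and *after*. Two consecutive values form a *violation* unless they are (before, before), (before, here), (here, after) or (after, after). A selector with no violations can have *here* at any one position, or nowhere. A selector with $V$ violations has at most $V+1$ positions equal to *here*.

Take integers $L,q,s$ with $s$ dividing $q$ and $Lkq\le n$. Form $L$ disjoint groups. Each has $k-1$ *hub* selectors of length $q$ and $s$ *leaf* selectors of length $q/s$. Let $V(x)$ be the total number of violations, and put

$$F_0(x)=\frac12-\frac{V(x)}{4n}.$$

A *location* $v$ marks one position in each selector. There are at most $2^n$ locations. A group's hub is *on* if all its marked hub positions equal *here*. For each of the $M=Ls$ leaf selectors $r$, let $\phi_{v,r}(x)$ indicate that its marked position equals *here* and its group's hub is on.

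A context is a uniformly random array $z\in\{\pm1\}^{M\times K}$. Given *seeds* $\sigma_1,\dots,\sigma_M\in\{1,\dots,K\}$, define

$$F_{v,\sigma}(x,z)=F_0(x)+\delta\sum_{r=1}^Mz_{r,\sigma_r}\,\phi_{v,r}(x). \tag{9}$$

We call the second term the *bonus*. We take $\delta M=c_0\epsilon$ for a small constant $c_0\le1/8$, so all means lie in $[1/8,5/8]$. The scopes have at most $k$ variables, each variable lies in at most $s+2$ of them, and the treewidth is $k-1$. For $k=2$ the graph is a forest.

Fix $x$ and choose $v$ uniformly. A group without violations has its hub on with probability at most $q^{1-k}$, and each of its indicators $\phi_{v,r}$ has mean at most $sq^{-k}$. A group with $V'\ge1$ violations has its hub on with probability at most $2V'/q$. Therefore

$$E_v\sum_r\phi_{v,r}(x)\le Msq^{-k}+2sV(x)/q. \tag{10}$$

### 8.2 Hidden Seeds

The learner cannot notice a location until it has nearly identified a seed. To make this precise, fix $v$ and a learner, and let the seeds be random. A *switch* is a nonincreasing sequence $a_t\in\{0,1\}$, where $a_t$ is determined by the seeds and the rounds before $t$. In the *switched* environment, the bonus in round $t$ is multiplied by $a_t$. Put $\gamma=c_0/(100T^2)$.

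**Lemma 6.** *Suppose that no seed $\sigma_r$ can be guessed from the switched history with probability greater than $\gamma^2$. Then the law of that history is within total variation $3\gamma\sqrt T$ of its law under $F_0$. If also $\Pr[a_T=0]\le1/4$, the regret under (9), averaged over the seeds, is at least $c_0\epsilon T/8$.*

*Proof.* Let $\omega_r(i)$ be the probability that $\sigma_r=i$ and $a_t=1$, given the rounds before $t$. The hypothesis gives $E\|\omega_r\|_2^2\le E\max_i\omega_r(i)\le\gamma^2$.

Given also $z^t$ and $x^t$, the mean switched bonus is

$$b_t=\delta\sum_r\phi_{v,r}(x^t)\sum_i\omega_r(i)z^t_{r,i}.$$

The signs are fresh and independent, so each inner sum has second moment at most $\gamma^2$. Since $\delta M\le1$, we get $Eb_t^2\le\gamma^2$. The chain rule bounds the relative entropy to the history under $F_0$ by $10T\gamma^2$. Pinsker's inequality gives the first claim.

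The expected total switched bonus is at most $\gamma T$. Couple the switched and original environments until the switch turns off. The expected total original bonus is then at most $\gamma T+\delta MT/4$.

In every context, some action without violations collects exactly the positive terms of the bonus. Such actions earn a total bonus of $\delta MT/2$ in expectation. Since $F_0\le1/2$, the regret is at least $\delta MT/4-\gamma T\ge c_0\epsilon T/8$. □

We verify the hypothesis with a second-moment bound. Consider $K$ environments and one reference environment, all with means in $[1/8,5/8]$. Suppose that along every history, the squared differences between the means of each environment and those of the reference sum to at most $B$. A round with difference $g$ multiplies the conditional second moment of the likelihood ratio by at most $e^{10g^2}$. So each likelihood ratio has second moment at most $e^{10B}$. By Cauchy–Schwarz, a uniformly chosen environment is guessed correctly with probability at most

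$$\frac1K\sum_{i=1}^K\sqrt{e^{10B}\Pr\nolimits_{\rm ref}[\text{guess}=i]}\le\sqrt{e^{10B}/K}. \tag{11}$$

### 8.3 Matching Bounds

**Theorem 4.** *There is a constant $C_0$ such that, whenever $\mathcal E\ge C_0(n+\log T)$, some class $\mathcal F$ satisfying Assumption 1 with $\log|\mathcal F|\le\mathcal E$ forces every algorithm to have regret $\Omega(R^*)$ on some member.*

*Proof.* Let $q$ be the largest power of two not exceeding $\max\{1,\theta/k\}$. Let $s$ be the largest power of two not exceeding $\min\{D-2,q\}$, and let $L=\lfloor n/(kq)\rfloor$. Then $q=\Theta(\theta)$, $s=\Theta(\min\{D,\theta\})$ and $M=\Theta(ns/q)$.

Take $K=\lfloor e^{\mathcal E/2}\rfloor$. The class consists of $F_0$ and the functions (9) in which *all seeds are equal*. Its size is at most $1+2^nK\le e^{\mathcal E}$.

We may assume that the regret under $F_0$ is at most $\epsilon T$. Writing $E_0$ for expectation under $F_0$, this says $E_0\sum_tV(x^t)\le4n\epsilon T$. By (10) and (2), some location $v$ satisfies

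$$\delta^2E_0\sum_{t,r}\phi_{v,r}(x^t)\le O(c_0^2)\,\frac{\epsilon^2T}M\big(sq^{-k}+\epsilon\big)=O(c_0^2)\,\frac{\epsilon^2T}{n\theta^{k-1}}=O(c_0^2\mathcal E). \tag{12}$$

Fix this $v$, and draw the common seed uniformly. Let $g_t$ be the bonus (before switching) at $(x^t,z^t)$. Put $B=\frac1{20}\log K$, and let $a_t$ indicate that $\sum_{t'<t}g_{t'}^2\le B-1$. By (11) with reference $F_0$, the seed is guessed with probability at most $K^{-1/4}$. This is at most $\gamma^2$ when $C_0$ is large.

It remains to bound $\Pr[a_T=0]$ in the switched environment. Expand $g_t^2$. Its diagonal terms sum to $\delta^2\sum_r\phi_{v,r}(x^t)\le1$. Let $\pi$ be the posterior of the seed before round $t$. An off-diagonal term has expectation at most

$$\delta^2E\Big|\sum_i\pi(i)\,z^t_{r,i}z^t_{r',i}\Big|\le\delta^2\sqrt{E\|\pi\|_2^2}\le\delta^2\gamma.$$

Using (12) and the total variation bound of Lemma 6,

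$$E\sum_tg_t^2\le O(c_0^2\mathcal E)+3\gamma T^{3/2}+\gamma T.$$

For small $c_0$ and large $C_0$ this is at most $(B-1)/4$. Markov's inequality gives $\Pr[a_T=0]\le1/4$, and Lemma 6 completes the proof. □

Theorems 2 and 4 and Lemma 4 establish (1). Without a degree bound, the class need not be specially chosen.

**Theorem 5.** *Let $D=\infty$. For some $c=O(nT^8)$, the minimax regret of the tabular class with $N=n$ potentials, each involving at most one context variable, is*

$$\widetilde\Theta\Big(\min\big\{T,\ (nT)^{2/3},\ \sqrt{n^{k+1}T}\big\}\Big).$$

*Proof.* The upper bound is Theorem 2 with $\mathcal E=\widetilde O(n)$.

For the lower bound, let $\epsilon T$ be the stated minimum, and take $L=1$ and $s=q=M=\lfloor n/k\rfloor$. The function $F_0$ and all functions (9) are in the tabular class. Assume again that the regret under $F_0$ is at most $\epsilon T$. By the hub probabilities in Section 8.1, there is a location whose hub is on in $O(Tn^{1-k}+\epsilon T)$ rounds in expectation under $F_0$. By the choice of $\epsilon$, this is $O(n^2/\epsilon^2)=O(c_0^2/\delta^2)$.

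Now draw the seeds *independently* and uniformly. Switch the bonus off once the hub has been on $\lfloor\delta^{-2}\rfloor$ times. For each $r$, condition on the other seeds and take as reference the switched environment without the $r$-th term. Then (11) applies with $B=1$, and some $K=O(T^8)$ makes the guessing probability at most $\gamma^2$.

The event $a_T=0$ depends only on the history. Under $F_0$ it has probability $O(c_0^2)$, by Markov's inequality. By the first part of Lemma 6, its probability in the switched environment is at most $1/4$ for small $c_0$. The second part gives regret $\Omega(\epsilon T)$. □

If the variables of each potential are given, the same problem is a linear bandit of dimension $O(n)$, with regret $\widetilde O(n\sqrt T)$. If they are not, the regret is of order $(nT)^{2/3}$ throughout $n^2\le T\le n^{3k-1}$. Taking $k$ large shows that no algorithm can guarantee regret $O(N^aT^b)$ with exponents $a$ and $b<2/3$ independent of the arity, whatever its running time.

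## 9 Conclusions and Future Work

We have found the price of an unknown action graph in contextual graphical bandits. Treewidth makes optimal exploration computable, and the degree determines how long the $T^{2/3}$ regime lasts.

Our computational guarantee is a reduction. All the work specific to bandit feedback takes polynomial time, but fitting a model with an unknown graph may be intractable, and the estimator of Lemma 4 is not efficient. It would be useful to identify natural classes that admit efficient estimators. Also, for bounded degree our lower bound is a worst case over classes of a given size, and particular classes may be easier.
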